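\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the $C^{1}$ stationary points of X. Lu and D.Y. Gao's\\ double-well functional in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z\u{a}linescu showed that, for a small radial load, the double-well functional of Lu and Gao on an annulus has a single radial stationary point of class $C^{1}$, up to constants. We ask how many $C^{1}$ stationary points there are in the plane when neither their symmetry nor the smallness of the load is assumed. There is exactly one below a critical load and none above it. At the critical load there is either one or a continuum of nonradial ones, and we decide which case occurs. The continuum comes from a Nash--Kuiper phenomenon for the Euler--Lagrange equation, whose range we determine exactly. With the wells at $|\nabla u|=\sqrt{3}\kappa$, the equation is hyperbolic for $\kappa<|\nabla u|<\sqrt{3}\kappa$. For $\kappa<|\nabla u|<\sqrt{2}\kappa$ its $C^{1}$ solutions can converge uniformly to non-solutions, and they are not determined by their Cauchy data. For $|\nabla u|\geq\sqrt{2}\kappa$ bounded sequences of $C^{1}$ solutions are strongly compact, without any entropy condition. The threshold $\sqrt{2}\kappa$ corresponds to the inflection point of Gao and Lu's dual cubic.
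\end{abstract}

\section{Introduction}

We begin with the problem posed by Lu and Gao in \cite{LuGao}, a sequel to \cite{GaoLu}. We take the dimension equal to $2$, normalize their constant $\nu$ to $1$, and use the notation of \cite{Zal}. For $\lambda>0$ set
\[
H(z):=\tfrac12\left(\tfrac12z^{2}-\lambda\right)^{2},\quad G(z):=z\left(\tfrac12z^{2}-\lambda\right),\quad E(y):=2y^{2}(y+\lambda),\quad\kappa:=\sqrt{2\lambda/3}.
\]
Let $\Omega\subset\R^{2}$ be a bounded domain with smooth boundary and outer normal $\vec n$, and let $f\in C(\overline\Omega)$. The functional is
\[
I:=I_{f}:Y\rightarrow\R,\quad I_{f}(u):=\int_{\Omega}\big(H(|\nabla u|)-fu\big),\qquad Y:=\{u\in C^{1}(\overline\Omega)\mid\nabla u\cdot\vec n=0\text{ on }\partial\Omega\}.
\]
In \cite{LuGao} the domain is an annulus and the load $f$ is radial, has mean zero and vanishes on exactly one circle. We keep only the following consequence of these hypotheses, in which the sign is fixed by replacing $(u,f)$ with $(-u,-f)$ if necessary:

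\medskip

\noindent(R)\quad $\Omega=\{R_{2}<|x|<R_{1}\}$ with $R_{2}>0$, $f=f(|x|)$, and $F(r):=-\frac1r\int_{R_{2}}^{r}\rho f(\rho)\,d\rho$ satisfies $F>0$ on $(R_{2},R_{1})$ and $F(R_{1})=0$.

\medskip

For $a\in[0,\kappa^{3}]$ let $z_{1}(a)\in[-\sqrt3\kappa,-\kappa]$ and $z_{2}(a)\in[-\kappa,0]$ be the solutions of $G(z)=a$ in these intervals. They depend continuously on $a$, and $z_{1}(\kappa^{3})=z_{2}(\kappa^{3})=-\kappa$.

Lu and Gao impose two more restrictions: $u$ is radial, and $f$ obeys a smallness condition which gives $\Vert F\Vert_{\infty}<\kappa^{3}$. Correcting their result, Z\u{a}linescu \cite[Th.~6 and Sect.~4]{Zal} proved that under these restrictions the only stationary point of class $C^{1}$ is, up to a constant,
\begin{equation}
\overline u(x):=\int_{R_{2}}^{|x|}z_{2}(F(\rho))\,d\rho.\label{ubar}
\end{equation}
His proof follows the continuous function $u'$ along the roots of $G(z)=F(r)$. Without symmetry there is no such algebraic equation, because the stress is known only up to a divergence-free field. This leads to our question: \emph{how many stationary points does $I$ have on the whole space $Y$, for a load of any size?}

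To formulate it, set $A(p):=(\frac12|p|^{2}-\lambda)p$ for $p\in\R^{2}$. A function $u\in Y$ is \emph{stationary} if
\begin{equation}
\int_{\Omega}A(\nabla u)\cdot\nabla h=\int_{\Omega}fh\label{stat}
\end{equation}
for all $h\in Y$. Since $Y$ is dense in $W^{1,1}(\Omega)$, (\ref{stat}) then holds for all Lipschitz $h$. In particular
\begin{equation}
\dv A(\nabla u)+f=0.\label{EL}
\end{equation}
Solutions are always meant in the sense of distributions. The symmetric matrix $A'(p)$ has the eigenvalues $\frac32|p|^{2}-\lambda$ and $\frac12|p|^{2}-\lambda$. So (\ref{EL}) is elliptic for $|\nabla u|<\kappa$ and for $|\nabla u|>\sqrt3\kappa$, it is hyperbolic in between, and
\begin{equation}
(A(p)-A(q))\cdot(p-q)<0\quad\text{for }|p|,|q|\leq\kappa,\ p\neq q.\label{mono}
\end{equation}

The answer is Theorem \ref{t-count}. Up to constants, there is one stationary point if $\Vert F\Vert_{\infty}<\kappa^{3}$ and none if $\Vert F\Vert_{\infty}>\kappa^{3}$. If $\Vert F\Vert_{\infty}=\kappa^{3}$, there is one when the set of maximum points of $F$ is connected, and there is a continuum of nonradial ones otherwise.

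Most of the work goes into a local result, Theorem \ref{t-dich}, which splits the hyperbolic range into two parts. The $C^{1}$ solutions of (\ref{EL}) are flexible where $\kappa<|\nabla u|<\sqrt2\kappa$, and they are compact where $|\nabla u|\geq\sqrt2\kappa$. For $f=0$, (\ref{EL}) also describes steady irrotational shallow water of depth $\lambda-\frac12|\nabla u|^{2}$, and the flexible range consists of the Froude numbers between $1$ and $2$.

Our construction uses the steps and stages of Nash \cite{Nash} and Kuiper \cite{Kui}. Convex integration is a well-known source of \emph{Lipschitz} solutions of equations in divergence form; see \cite{MulSve,LiaYan}. For \emph{continuous} gradients in two variables, the closest result known to us is that of Chen, Vasseur and Yu \cite{CVY}. Its hypothesis fails at every hyperbolic state of (\ref{EL}), as explained in Section 5.

We write $p^{\perp}:=(-p_{2},p_{1})$, $\nabla^{\perp}\psi:=(\nabla\psi)^{\perp}$, $e_{r}:=x/|x|$ and $a_{+}:=\max\{a,0\}$. On a disc, every continuous divergence-free field is $\nabla^{\perp}\psi$ for some $\psi$ of class $C^{1}$. The cubic $E$ of \cite{GaoLu,LuGao} enters through the identity
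\begin{equation}
|A(q)+cq^{\perp}|^{2}=E(y)+2c^{2}(y+\lambda),\qquad y:=\tfrac12|q|^{2}-\lambda,\quad c\in\R.\label{cubic}
\end{equation}
Here $E''(y)=6(|q|^{2}-2\kappa^{2})$, which changes sign at $|q|=\sqrt2\kappa$.

\section{Study of the $C^{1}$ solutions of the Euler--Lagrange equation}

Set $\mathcal{O}:=\{p\in\R^{2}\mid\kappa<|p|<\sqrt2\kappa\}$. We first construct solutions with gradients in $\mathcal{O}$. One has
\begin{equation}
A(p+k)=A(p)+A'(p)k+Q_{p}(k)+\tfrac12|k|^{2}k,\qquad Q_{p}(k):=\tfrac12|k|^{2}p+(p\cdot k)k.\label{taylor}
\end{equation}
Let $p\in\mathcal{O}$ and $m:=(\lambda-\frac12|p|^{2})^{1/2}\in(0,|p|)$. There are two unit vectors $n_{1},n_{2}$ with $p\cdot n_{i}=m$; they are linearly independent and depend smoothly on $p$. They satisfy $n_{i}\cdot A'(p)n_{i}=0$ and $n_{1}\cdot n_{2}=3\kappa^{2}/|p|^{2}-2$, and $n_{j}\cdot Q_{p}(n_{i})=m(\frac12+n_{i}\cdot n_{j})$ for all $i,j$. Put $\xi_{i}(p):=(3m/2)^{-1/3}n_{i}$, and let $\eta_{1}(p),\eta_{2}(p)$ be the basis dual to $\xi_{1}(p),\xi_{2}(p)$. Then, for $\{i,j\}=\{1,2\}$,
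\begin{equation}
\xi_{i}\cdot A'(p)\xi_{i}=0,\qquad Q_{p}(\xi_{i})=\eta_{i}+b(p)\eta_{j},\qquad b(p):=\frac{2\kappa^{2}}{|p|^{2}}-1\in(0,1).\label{struct}
\end{equation}
Moreover, $p$ is a positive multiple of $\eta_{1}+\eta_{2}$.

For a continuous field $P:\R^{2}\rightarrow\R^{2}$ (not necessarily a gradient) and $w,\psi\in C^{1}(\R^{2})$ set
\[
T_{P}(w,\psi):=A(P+\nabla w)-A(P)-\nabla^{\perp}\psi.
\]
We want to solve $T_{P}(w,\psi)=d$ for a given field $d$, called the defect. This can be done in portions, because
\begin{equation}
T_{P}(w+\widetilde w,\psi+\widetilde\psi)=T_{P}(w,\psi)+T_{P+\nabla w}(\widetilde w,\widetilde\psi).\label{add}
\end{equation}

In the next two lemmas $p_{0}\in\mathcal{O}$ is fixed, and $b,\eta_{1},\eta_{2}$ without argument are taken at $p_{0}$. We write vectors as $d=d_{1}\eta_{1}+d_{2}\eta_{2}$ and use the norm $|d|_{*}:=\max\{|d_{1}|,|d_{2}|\}$. Inequalities between functions hold at every point of $\R^{2}$.

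\begin{lemma}
\label{l-step}There exist $\delta_{0}\in(0,1]$ and $C_{0}\geq1$, depending only on $p_{0}$ and $\lambda$, with the following property. Let $\delta\in(0,\delta_{0}]$, let $P$ be continuous with $|P-p_{0}|\leq\delta$, let $V\subset\R^{2}$ be open, and let $s\in C_{c}(V)$ satisfy $0\leq s\leq\delta^{2}$. Let $\{i,j\}=\{1,2\}$, $c\in\{0,1\}$ and $\varepsilon>0$. Then there exist $w,\psi\in C_{c}^{\infty}(V)$ and a continuous function $g$ such that
\[
0\leq g\leq2s,\qquad|w|+|\psi|\leq\varepsilon,\qquad|\nabla w|\leq C_{0}\sqrt s+\varepsilon,
\]
\begin{equation}
\big|T_{P}(w,\psi)-g\eta_{i}-\big(bs+c(g-s)\big)\eta_{j}\big|_{*}\leq C_{0}\delta s+\varepsilon.\label{step}
\end{equation}
\end{lemma}

Proof. Take $\delta_{0}$ so small that $p\in\mathcal{O}$ and $\xi_{i}(p)\cdot\xi_{i}(p_{0})>0$ for $|p-p_{0}|\leq\delta_{0}$ and $i=1,2$. Suppose first that $P$ and $a:=\sqrt{2s}$ are smooth, and put $\xi:=\xi_{i}(P)$.

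Use Cartesian coordinates whose second axis has the direction of $\xi_{i}(p_{0})$, and write $\xi=(\xi^{(1)},\xi^{(2)})$. The equation $dx_{2}/dx_{1}=-\xi^{(1)}/\xi^{(2)}$ has a smooth bounded right-hand side, so its solutions are global. Let $\phi(x)$ be the value at $x_{1}=0$ of the solution through $x$. Then $\phi$ is smooth, is constant along solutions, and has $\partial_{2}\phi>0$. Hence $\nabla\phi=\mu\xi$ with a smooth function $\mu>0$.

Both $A'(P)\xi$ and $\eta_{j}(P)$ are orthogonal to $\xi$. So there are $k_{1},k_{2}\in C_{c}^{\infty}(V)$ with
\[
aA'(P)\xi=k_{1}\nabla^{\perp}\phi,\qquad(b(P)-c)\,s\,\eta_{j}(P)=k_{2}\nabla^{\perp}\phi.
\]
For $N\geq1$ define
\[
w:=\frac{a}{N\mu}\sin N\phi,\qquad\psi:=\frac{k_{1}}{N}\sin N\phi+\frac{k_{2}}{2N}\sin2N\phi,\qquad g:=2s\cos^{2}N\phi.
\]
Since $g-s=s\cos2N\phi$, we have, uniformly as $N\rightarrow\infty$,
\begin{align*}
\nabla w&=a\cos(N\phi)\,\xi+O(1/N),\\
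\nabla^{\perp}\psi&=a\cos(N\phi)\,A'(P)\xi+(b(P)-c)(g-s)\,\eta_{j}(P)+O(1/N).
\end{align*}
From (\ref{taylor}) and (\ref{struct}) we obtain
\[
T_{P}(w,\psi)=g\,\eta_{i}(P)+\big(b(P)s+c(g-s)\big)\eta_{j}(P)+\tfrac12a^{3}\cos^{3}(N\phi)|\xi|^{2}\xi+O(1/N).
\]
The cubic term is bounded by a constant times $\delta s$, and so is the error made by evaluating $b,\eta_{i},\eta_{j}$ at $p_{0}$ instead of $P$. These constants, like the bound for $|\xi|$, depend only on $p_{0}$ and $\lambda$; they determine $C_{0}$. It remains to take $N$ large.

In the general case, carry out this construction for mollifications of $P$ and $a$. These obey the same bounds, and the mollified $a$ is supported in a fixed compact subset of $V$. Define $g:=2s\cos^{2}N\phi$ with the original $s$. The additional errors vanish outside that compact set. On it, they tend to $0$ with the mollification radius, uniformly for all large $N$. \hfill$\square$

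\medskip

One such step leaves $d_{i}$ essentially unchanged on the curves where $g=0$, and so it need not reduce the supremum of the defect. With $c=0$, however, it lowers the \emph{other} coordinate by $bs$ everywhere. Since $b>0$, two steps lower both coordinates. Since $b<1$, two more steps, with $c=1$, make the coordinates equal again.

To make this precise, set
\[
\tau:=\frac{1-b}{24},\qquad\vartheta:=1-\frac{b\tau}{2},\qquad\delta:=\min\Big\{\delta_{0},\frac{b\tau}{8C_{0}}\Big\},
\]
\[
\ell_{1}(d):=d_{1}-(1-\tau)d_{2},\qquad\ell_{2}(d):=d_{2}-(1-\tau)d_{1},\qquad\Gamma:=\{d\mid\ell_{1}(d)>0,\ \ell_{2}(d)>0\}.
\]
Then $\Gamma$ is an open cone containing $p_{0}$, and $0<(1-\tau)|d|_{*}\leq d_{i}\leq|d|_{*}$ for $d\in\Gamma$.

\begin{lemma}
\label{l-stage}Let $d\in C_{c}(\R^{2},\R^{2})$, $W:=\{x\mid d(x)\neq0\}$ and $M>0$ be such that $d(W)\subset\Gamma$ and $|d|_{*}\leq M$. Let $P$ be continuous with $|P-p_{0}|+8C_{0}\sqrt M\leq\delta$. Then for every $\varepsilon>0$ there exist $w,\psi\in C_{c}^{\infty}(W)$ such that, with $\widetilde d:=d-T_{P}(w,\psi)$,
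\[
|w|+|\psi|\leq\varepsilon,\qquad|\nabla w|\leq8C_{0}\sqrt M,\qquad\widetilde d(W)\subset\Gamma,\qquad|\widetilde d|_{*}\leq\vartheta M.
\]
\end{lemma}

Proof. Take $\chi\in C_{c}(W)$ with $0\leq\chi\leq1$ and $\chi=1$ on the compact set $\{|d|_{*}\geq M/2\}$. Take an open set $V$ with $\supp\chi\subset V\subset\overline V\subset W$, and put $\rho:=\chi|d|_{*}$.

We apply Lemma \ref{l-step} four times on $V$, with a tolerance $\varepsilon'\leq\min\{\varepsilon/4,\sqrt M\}$ and with functions $s_{k}\leq\rho\leq M\leq\delta^{2}$ given below. The $k$-th application yields $w_{k},\psi_{k},g_{k}$, and then $\nabla w_{k}$ is added to $P$. Since $|\nabla w_{k}|\leq2C_{0}\sqrt M$, all these fields stay within $\delta$ of $p_{0}$. The sums $w:=\sum w_{k}$ and $\psi:=\sum\psi_{k}$ satisfy the first two assertions.

In the first two applications take $c=0$, $s_{1}=s_{2}:=\tau\rho$, and $i=1$, then $i=2$. Subtracting the main terms of (\ref{step}) from $\chi d$ leaves the vector with coordinates
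\[
X_{i}:=\chi d_{i}-g_{i}-b\tau\rho\in[(1-4\tau)\rho,\,(1-b\tau)\rho]\qquad(i=1,2).
\]
In the last two applications take $c=1$ and $i=1$, then $i=2$, with
\[
s_{3}:=\frac{(X_{1}-X_{2})_{+}}{1-b},\qquad s_{4}:=\frac{(X_{2}-X_{1})_{+}}{1-b}.
\]
Then $s_{3}+s_{4}\leq4\tau\rho/(1-b)=\rho/6$, whence $\sum s_{k}\leq\rho$. At a point where $X_{1}\geq X_{2}$ we have $s_{4}=g_{4}=0$, and the third main term has coordinates $(g_{3},\,g_{3}-X_{1}+X_{2})$. Subtracting it leaves $(X_{1}-g_{3})(\eta_{1}+\eta_{2})$. The case $X_{2}\geq X_{1}$ is symmetric. Using (\ref{add}) and the choice of $\delta$, we get
\[
\widetilde d=(1-\chi)d+\widetilde\rho\,(\eta_{1}+\eta_{2})+\omega,\qquad\widetilde\rho:=\max\{X_{1},X_{2}\}-g_{3}-g_{4},
\]
where $|\omega|_{*}\leq b\tau\rho/8+4\varepsilon'$ and $\omega=0$ outside $V$. Since $4\tau\leq1/6$ and $0\leq g_{3}+g_{4}\leq\rho/3$, we have $\rho/2\leq\widetilde\rho\leq(1-b\tau)\rho$. Therefore
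\[
|\widetilde d|_{*}\leq\big(1-\tfrac78b\tau\chi\big)|d|_{*}+4\varepsilon'\leq\big(1-\tfrac78b\tau\big)M+4\varepsilon',
\]
because at each point $\chi=1$ or $|d|_{*}<M/2$. This is at most $\vartheta M$ for small $\varepsilon'$. Finally,
\[
\ell_{i}(\widetilde d)\geq(1-\chi)\ell_{i}(d)+\tfrac12\tau\rho-2|\omega|_{*}\geq\big[(1-\chi)\ell_{i}(d)+\tfrac14\tau\chi|d|_{*}\big]-8\varepsilon'.
\]
The bracket is continuous and positive on the compact set $\overline V$, and it does not depend on $\varepsilon'$. So $\widetilde d(\overline V)\subset\Gamma$ for small $\varepsilon'$, while $\widetilde d=d$ outside $V$. \hfill$\square$

\begin{proposition}
\label{p-flex}For every compact set $K\subset\mathcal{O}$ there exist $t_{0},C>0$ with the following property. Let $P:\R^{2}\rightarrow\R^{2}$ be continuous, let $t\in C_{c}(\R^{2})$ satisfy $0\leq t\leq t_{0}$, and assume that $P(x)\in K$ whenever $t(x)>0$. Then for every $\varepsilon>0$ there exist $w,\psi\in C^{1}(\R^{2})$, vanishing together with their gradients on $\{t=0\}$, such that
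\[
A(P+\nabla w)=A(P)+tP+\nabla^{\perp}\psi,\qquad|w|+|\psi|\leq\varepsilon,\qquad|\nabla w|\leq C\Vert t\Vert_{\infty}^{1/2}.
\]
\end{proposition}

Proof. First fix $p_{0}\in\mathcal{O}$ and set $C_{1}:=8C_{0}/(1-\sqrt\vartheta)$. Let $d,W,M$ be as in Lemma \ref{l-stage}, and suppose that
\begin{equation}
|P-p_{0}|\leq\delta/2,\qquad C_{1}\sqrt M\leq\delta/2.\label{small}
\end{equation}
Then that lemma can be applied indefinitely, with $\vartheta^{k}M$ and $2^{-k-1}\varepsilon$ at stage $k=0,1,\ldots$, replacing $(P,d)$ by $(P+\nabla w,\widetilde d)$ after each stage. The partial sums $w^{(k)}$ of the resulting functions converge in $C^{1}$, and the partial sums $\psi^{(k)}$ converge uniformly. By (\ref{add}), $T_{P}(w^{(k)},\psi^{(k)})\rightarrow d$ uniformly, and so $\nabla\psi^{(k)}$ converges uniformly too. The limits $w,\psi\in C^{1}(\R^{2})$ vanish with their gradients outside $W$, and
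\begin{equation}
T_{P}(w,\psi)=d,\qquad|w|+|\psi|\leq\varepsilon,\qquad|\nabla w|\leq C_{1}\sqrt M.\label{local}
\end{equation}
The first inequality in (\ref{small}) is needed only on $W$. Indeed, we may compose $P$ with the projection onto the disc $\{|p-p_{0}|\leq\delta/2\}$, and outside $W$ the equality in (\ref{local}) reads $0=0$ for any $P$.

Now cover $K$ by open discs $\Delta_{1},\ldots,\Delta_{L}$, where $\Delta_{l}$ has center $p^{l}\in K$, has radius at most $\delta(p^{l})/4$, and is contained in the cone $\Gamma(p^{l})$. Take $\zeta_{l}\in C_{c}(\Delta_{l})$ with $0\leq\zeta_{l}\leq1$ and $\sum\zeta_{l}=1$ on $K$. The fields $d^{l}:=t\,\zeta_{l}(P)P$ have sum $tP$, and where $d^{l}\neq0$ we have $P\in\Delta_{l}$ and $d^{l}\in\Gamma(p^{l})$.

For $l=1,\ldots,L$ in turn, let $w_{l},\psi_{l}$ be given by (\ref{local}) for the point $p^{l}$, the defect $d^{l}$, the field $P+\sum_{k<l}\nabla w_{k}$ and the tolerance $\varepsilon/L$. Each $|\nabla w_{k}|$ is at most $\Vert t\Vert_{\infty}^{1/2}$ times a constant depending only on the cover. Hence (\ref{small}) holds on $\{d^{l}\neq0\}$ for every $l$, provided $t_{0}$ is small. By (\ref{add}), $w:=\sum w_{l}$ and $\psi:=\sum\psi_{l}$ have the required properties. \hfill$\square$

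\medskip

We turn to the range $|\nabla u|\geq\sqrt2\kappa$. Here we use the following elementary fact, familiar from the stability of viscosity solutions \cite{CEL}.

\begin{lemma}
\label{l-range}Let $v_{k}$ be $C^{1}$ functions converging uniformly to $v$ near $x$, and let $v$ be differentiable at $x$. Then for every $\varepsilon>0$ there exist $k$ and $x'$ with $|x'-x|<\varepsilon$ and $|\nabla v_{k}(x')-\nabla v(x)|\leq10\varepsilon$.
\end{lemma}

Proof. We may suppose that $x=0$, $v(0)=0$ and $\nabla v(0)=0$. Take $r\in(0,\varepsilon)$ with $|v|\leq\varepsilon r$ on the closed disc of radius $r$, and then $k$ with $|v_{k}|\leq2\varepsilon r$ there. The function $v_{k}(z)+5\varepsilon|z|^{2}/r$ is at most $2\varepsilon r$ at $0$ and at least $3\varepsilon r$ for $|z|=r$. So it has an interior minimum point $x'$, and $|\nabla v_{k}(x')|=10\varepsilon|x'|/r$. \hfill$\square$

\begin{proposition}
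\label{p-comp}Let $f$ be continuous on an open set $U\subset\R^{2}$, and let $u_{k}\in C^{1}(U)$ be solutions of (\ref{EL}) with $\sqrt2\kappa\leq|\nabla u_{k}|\leq\beta<\infty$. Then $(\nabla u_{k})$ is relatively compact in $L_{\mathrm{loc}}^{2}(U)$.
\end{proposition}

Proof. It suffices to work on a disc $\Delta$ with $\overline\Delta\subset U$. Integrating $f$ in $x_{1}$, we find a continuous field $S$ on $\overline\Delta$ with $\dv S=-f$. Then $A(\nabla u_{k})=S+\nabla^{\perp}\psi_{k}$ with $\psi_{k}\in C^{1}(\Delta)$. After subtracting constants and passing to a subsequence, $u_{k}\rightarrow u$ and $\psi_{k}\rightarrow\psi$ uniformly, with $u,\psi$ Lipschitz.

We may also suppose that $(\nabla u_{k})$ generates a Young measure $(\mu_{x})$; see \cite[Sect.~3]{Mul}. This means that the $\mu_{x}$ are probability measures on $\{\sqrt2\kappa\leq|q|\leq\beta\}$ and that $\Phi(\nabla u_{k})$ converges weakly to $x\mapsto\int\Phi\,d\mu_{x}$ for every continuous $\Phi$. We have to show that $\mu_{x}$ is a Dirac mass for a.e.\ $x$.

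We first treat the outer elliptic range, by a truncation known from the study of very degenerate elliptic equations (see \cite{SanVes}). Fix a unit vector $e$, a number $t>\sqrt3\kappa$ and $\zeta\in C_{c}^{\infty}(\Delta)$. For fixed $k$ and small $h>0$, the quotient $v_{h}:=(u_{k}(\cdot+he)-u_{k})/h$ satisfies
\[
\int a_{h}\nabla v_{h}\cdot\nabla\varphi=-\int f_{h}\,\partial_{e}\varphi
\]
for Lipschitz $\varphi$ with compact support in $\Delta$, where
\[
a_{h}:=\int_{0}^{1}A'\big((1-s)\nabla u_{k}+s\nabla u_{k}(\cdot+he)\big)\,ds,\qquad f_{h}:=\int_{0}^{1}f(\cdot+she)\,ds.
\]
As $h\rightarrow0$, $v_{h}\rightarrow\partial_{e}u_{k}$ and $a_{h}\rightarrow A'(\nabla u_{k})$ uniformly on $\Delta$. So, for small $h$, the eigenvalues of $a_{h}$ are at least $\frac12(\frac12t^{2}-\lambda)>0$ on $\{v_{h}>t\}$. Also $a_{h},v_{h},f_{h}$ are bounded independently of $k$ and $h$. Taking $\varphi:=\zeta^{2}(v_{h}-t)_{+}$ and using Young's inequality, we bound $\int\zeta^{2}|\nabla(v_{h}-t)_{+}|^{2}$ independently of $k$ and of small $h$.

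Hence the sequence $(\partial_{e}u_{k}-t)_{+}$ is bounded in $W_{\mathrm{loc}}^{1,2}(\Delta)$, and by Rellich's theorem it converges strongly. Thus $q\mapsto(q\cdot e-t)_{+}$ is constant on $\supp\mu_{x}$ for a.e.\ $x$, simultaneously for all $(e,t)$ in a countable dense set. If $\supp\mu_{x}$ contains a point $q_{0}$ with $|q_{0}|>\sqrt3\kappa$, it follows that $q\cdot e=q_{0}\cdot e$ on $\supp\mu_{x}$ for two independent vectors $e$. In this case $\mu_{x}$ is a Dirac mass.

There remain the points $x$ with $\supp\mu_{x}\subset\{\sqrt2\kappa\leq|q|\leq\sqrt3\kappa\}$. Discarding a null set, we may suppose that $u$ and $\psi$ are differentiable at $x$ and that
\[
p:=\nabla u(x)=\int q\,d\mu_{x},\qquad\sigma:=S(x)+\nabla^{\perp}\psi(x)=\int A(q)\,d\mu_{x}.
\]
Then $|p|\leq\sqrt3\kappa$, and Lemma \ref{l-range} applied to $(u_{k})$ gives $|p|\geq\sqrt2\kappa$. So $y_{0}:=\frac12|p|^{2}-\lambda\in[-\lambda/3,0]$ and $E'(y_{0})=2y_{0}(3y_{0}+2\lambda)\leq0$. Take $c\geq0$ with $2c^{2}=-E'(y_{0})$. The right-hand side of (\ref{cubic}) is convex for $y\geq-\lambda/3$, and its derivative vanishes at $y_{0}$. Therefore
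\[
|A(q)\pm cq^{\perp}|^{2}\geq|A(p)|^{2}+c^{2}|p|^{2}\quad\text{for }|q|\geq\sqrt2\kappa.
\]
Now $S+\nabla^{\perp}(\psi_{k}\pm cu_{k})=A(\nabla u_{k})\pm c\nabla^{\perp}u_{k}$. Lemma \ref{l-range} applied to $(\psi_{k}\pm cu_{k})$, together with the continuity of $S$, gives
\[
|\sigma\pm cp^{\perp}|^{2}\geq|A(p)|^{2}+c^{2}|p|^{2}.
\]
Adding these two inequalities we get $|\sigma|\geq|A(p)|$.

For $|q|\leq\sqrt3\kappa$ we have $|A(q)|=\gamma(|q|^{2})$, where $\gamma(s):=(\lambda-\frac12s)\sqrt s$. This function is concave and strictly decreasing on $[2\kappa^{2},3\kappa^{2}]$. By Jensen's inequality,
\[
\gamma(|p|^{2})\leq|\sigma|\leq\int\gamma(|q|^{2})\,d\mu_{x}\leq\gamma\Big(\int|q|^{2}d\mu_{x}\Big).
\]
So $\int|q|^{2}d\mu_{x}\leq|p|^{2}$, and $\mu_{x}$ is the Dirac mass at $p$. \hfill$\square$

\medskip

Propositions \ref{p-flex} and \ref{p-comp} meet at $\sqrt2\kappa$, which gives our first theorem.

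\begin{theorem}
\label{t-dich}Let $0\leq\alpha<\beta<\infty$, let $\Delta$ be the open unit disc, and let $\mathcal{S}$ be the set of solutions $u\in C^{1}(\Delta)$ of $\dv A(\nabla u)=0$ with $\alpha\leq|\nabla u|\leq\beta$. The three statements below are equivalent.

\emph{(i)} The set $\{\nabla u\mid u\in\mathcal{S}\}$ is relatively compact in $L^{2}(\Delta)$.

\emph{(ii)} Every uniform limit of elements of $\mathcal{S}$ solves $\dv A(\nabla u)=0$.

\emph{(iii)} $\beta\leq\kappa$ or $\alpha\geq\sqrt2\kappa$.

\noindent Moreover, for every $z_{0}\in(\alpha,\beta)\cap(\kappa,\sqrt2\kappa)$, infinitely many elements of $\mathcal{S}$ coincide with $z_{0}x_{1}$ on the half-disc $\{x_{1}\leq0\}$.
\end{theorem}

Proof. The implication (i) $\Rightarrow$ (ii) is clear.

(iii) $\Rightarrow$ (i). If $\alpha\geq\sqrt2\kappa$, use Proposition \ref{p-comp} and the boundedness of the gradients. The case $\beta\leq\kappa$ is the known compactness of sonic-subsonic flows \cite{CDSW}; we include the short argument. Let $u_{k}\in\mathcal{S}$ converge uniformly to $u$, so that $|\nabla u|\leq\kappa$. Testing the equation with $\zeta(u_{k}-u)$, where $0\leq\zeta\in C_{c}^{\infty}(\Delta)$, and using the weak convergence of the gradients, we get
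\[
\int\zeta\,(A(\nabla u_{k})-A(\nabla u))\cdot(\nabla u_{k}-\nabla u)\rightarrow0.
\]
By (\ref{mono}), $\nabla u_{k}\rightarrow\nabla u$ in measure, and hence in $L^{2}(\Delta)$.

(ii) $\Rightarrow$ (iii) and the last assertion. If (iii) fails, take any $z_{0}\in(\alpha,\beta)\cap(\kappa,\sqrt2\kappa)$. Take $\zeta\in C_{c}(\R^{2})$ with $\zeta\geq0$ and $\zeta=1$ on $\Delta$. For small $a>0$ set
\[
u_{0}:=z_{0}x_{1}-a(x_{1})_{+}^{3},\qquad z:=\partial_{1}u_{0},\qquad P:=\nabla u_{0},\qquad t:=\zeta\,\frac{G(z_{0})-G(z)}{z},
\]
with $t:=0$ outside $\supp\zeta$. Since $G$ increases on $[\kappa,\infty)$, we have $t\geq0$, and $\Vert t\Vert_{\infty}=O(a)$. Apply Proposition \ref{p-flex} with a fixed compact neighborhood $K$ of $(z_{0},0)$. For a fixed small $a$ and every $\varepsilon>0$ we get $w,\psi$ with $|w|\leq\varepsilon$, with $w=0$ for $x_{1}\leq0$, and with
\[
A(\nabla(u_{0}+w))=(G(z_{0}),0)+\nabla^{\perp}\psi,\qquad\alpha\leq|\nabla(u_{0}+w)|\leq\beta\quad\text{on }\Delta.
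\]
So $u_{0}$ is a uniform limit of functions $u_{0}+w\in\mathcal{S}$. But $u_{0}$ is not a solution, since $G(z)$ is not constant. Hence (ii) fails, and infinitely many of these functions are distinct. \hfill$\square$

\begin{remark}
\emph{The threshold $\sqrt2\kappa$ is a feature of the space $C^{1}$. For any $p$ with $\kappa<|p|<\sqrt3\kappa$, the function $q\mapsto(A(q)-A(p))\cdot(q-p)$ changes sign, and so has a zero $q$, on each small circle centered at $p$. Functions whose gradient alternates between $p$ and $q$ on strips orthogonal to $q-p$ solve $\dv A(\nabla u)=0$. Thus for Lipschitz solutions compactness fails in the whole hyperbolic range.}
\end{remark}

\section{Study of the stationary points of the functional $I$}

The first lemma holds on any domain $\Omega$. It is a comparison argument of a type known for potential flows; see \cite{Git,LiuYua}.

\begin{lemma}
\label{l-max}Let $u,\widetilde u\in Y$ be stationary points of $I$ and let $w:=u-\widetilde u$. If $|\nabla\widetilde u|<\kappa$ at all maximum points of $w$ on $\overline\Omega$, or at all its minimum points, then $w$ is constant.
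\end{lemma}

Proof. We treat the maximum, the other case being analogous. At every maximum point $\nabla w=0$; on $\partial\Omega$ this follows from $w\in Y$. So $|\nabla u|<\kappa$ and $|\nabla\widetilde u|<\kappa$ on a neighborhood of the set of maximum points. This neighborhood contains $\{w>t\}$ for some $t<\max w$. Taking $h:=(w-t)_{+}$ in (\ref{stat}) for $u$ and for $\widetilde u$, we get
\[
\int_{\{w>t\}}(A(\nabla u)-A(\nabla\widetilde u))\cdot(\nabla u-\nabla\widetilde u)=0.
\]
By (\ref{mono}), $\nabla h=0$ a.e. Hence $h$ is a positive constant, and $w$ is constant. \hfill$\square$

\medskip

For $|p|\leq\sqrt3\kappa$ one has $|A(p)|\leq\kappa^{3}$, with equality only if $|p|=\kappa$. A nonradial stationary point might still carry a larger load through regions where $|\nabla u|>\sqrt3\kappa$. We show that in such regions the radial stress is always below its average over the circle.

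\begin{proposition}
\label{p-load}Assume \emph{(R)}, and let $u\in Y$ be stationary. Then $\Vert F\Vert_{\infty}\leq\kappa^{3}$, and $\nabla u(x)=-\kappa e_{r}$ whenever $F(|x|)=\kappa^{3}$.
\end{proposition}

Proof. Put $\sigma:=A(\nabla u)$ and $g(x):=x\cdot\sigma(x)-|x|F(|x|)$. Since $\dv(Fe_{r})=-f$ and $F(R_{1})=F(R_{2})=0$, (\ref{stat}) reads $\int_{\Omega}(\sigma-Fe_{r})\cdot\nabla h=0$. Taking $h$ radial, we see that
\begin{equation}
g\text{ has mean zero on each circle }\{|x|=r\}.\label{mean}
\end{equation}
We claim that $g<0$ on the open set $D:=\{x\in\Omega\mid|\nabla u(x)|>\sqrt3\kappa\}$.

The map $A$ is a diffeomorphism from $\{|p|>\sqrt3\kappa\}$ onto $\R^{2}\setminus\{0\}$. Its inverse $B$ commutes with rotations, and $B'$ is symmetric and positive definite. On a disc contained in $D$ write $\sigma=Fe_{r}+\nabla^{\perp}\psi$ with $\psi$ of class $C^{1}$; then $g=-x^{\perp}\cdot\nabla\psi$. Let $u_{t},\psi_{t}$ be the compositions of $u,\psi$ with the rotation about the origin by the angle $t$. On any smaller concentric disc and for small $|t|$,
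\[
B(Fe_{r}^{\perp}-\nabla\psi_{t})=\nabla^{\perp}u_{t},
\]
and this field is divergence-free. Subtracting the case $t=0$, we find that $g_{t}:=(\psi-\psi_{t})/t$ solves
\[
\dv(a_{t}\nabla g_{t})=0,\qquad a_{t}:=\int_{0}^{1}B'\big(\sigma^{\perp}+s(\nabla\psi-\nabla\psi_{t})\big)\,ds.
\]
As $t\rightarrow0$, $g_{t}\rightarrow g$ and $a_{t}\rightarrow B'(\sigma^{\perp})$ uniformly. Testing with $\zeta^{2}g_{t}$, for a cut-off function $\zeta$, bounds $g_{t}$ in $W_{\mathrm{loc}}^{1,2}$. Hence $g\in W_{\mathrm{loc}}^{1,2}(D)$ is a continuous solution of the locally uniformly elliptic equation $\dv(B'(\sigma^{\perp})\nabla g)=0$. By the strong maximum principle \cite[Th.~8.19]{GilTru}, if $g$ attains its supremum over a component of $D$ inside that component, then it is constant there.

Suppose that $g\geq0$ at some point of a component $D_{0}$ of $D$. On $\partial\Omega$ we have $g=0$. On $\partial D_{0}\cap\Omega$ we have $|\nabla u|=\sqrt3\kappa$, so $\sigma=0$ and $g=-|x|F<0$. Thus the maximum of $g$ over $\overline{D_{0}}$ is attained in $D_{0}$, and $g$ is a nonnegative constant on $\overline{D_{0}}$. This forces $\partial D_{0}\cap\Omega=\emptyset$, that is, $D_{0}=\Omega$. But $\nabla u=0$ at a maximum point of $u$ on $\overline\Omega$. This contradiction proves the claim.

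Now let $F(r)\geq\kappa^{3}$. On the circle $\{|x|=r\}$ we have $g<0$ in $D$, and $g\leq r(\kappa^{3}-F(r))\leq0$ outside $D$. By (\ref{mean}), $g=0$ on the whole circle. So the circle misses $D$, $F(r)=\kappa^{3}$ and $\sigma=\kappa^{3}e_{r}$, whence $\nabla u=-\kappa e_{r}$ on it. \hfill$\square$

\medskip

We can now count the stationary points.

\begin{theorem}
\label{t-count}Assume \emph{(R)}, and set $Z:=\{r\in[R_{2},R_{1}]\mid F(r)=\kappa^{3}\}$.

\emph{(i)} If $\Vert F\Vert_{\infty}>\kappa^{3}$, then $I$ has no stationary point in $Y$.

\emph{(ii)} If $\Vert F\Vert_{\infty}\leq\kappa^{3}$ and $Z$ is empty or connected, then the stationary points of $I$ in $Y$ are exactly the functions $\overline u+\mathrm{const}$, with $\overline u$ given by (\ref{ubar}).

\emph{(iii)} If $\Vert F\Vert_{\infty}=\kappa^{3}$ and $Z$ is not connected, then $I$ has a continuum of nonradial stationary points in $Y$, no two of which agree up to a rotation and an additive constant.
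\end{theorem}

Proof. (i) is contained in Proposition \ref{p-load}.

(ii) We have $\overline u\in Y$ and $A(\nabla\overline u)=Fe_{r}$, so $\overline u$ is stationary. Also $|\nabla\overline u(x)|<\kappa$ for $|x|\notin Z$. Let $u$ be stationary and $w:=u-\overline u$. If $Z=\emptyset$, then $w$ is constant by Lemma \ref{l-max}. Otherwise Proposition \ref{p-load} gives $\nabla w=0$ on the circle or closed annulus $\{|x|\in Z\}$, and we may suppose that $w=0$ there. If $w\not\equiv0$, then $\max w>0$ or $\min w<0$, and this value is attained only where $|x|\notin Z$. By Lemma \ref{l-max}, $w$ is constant, a contradiction.

(iii) There exist $r_{1}<r_{2}$ in $Z$ with $F<\kappa^{3}$ on $(r_{1},r_{2})$. Let $v_{0}:=z_{1}\circ F$ on $[r_{1},r_{2}]$ and $v_{0}:=z_{2}\circ F$ on the rest of $[R_{2},R_{1}]$. Then $v_{0}$ is continuous, vanishes at $R_{1}$ and $R_{2}$, and satisfies $G(v_{0})=F$. Close to $r_{1}$ there is a nondegenerate compact interval $J\subset(r_{1},r_{2})$ on which $-\sqrt2\kappa<v_{0}<-\kappa$. Take a continuous $\chi\geq0$, supported in $J$, with $\int\chi=1$. For small $a>0$ set
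\[
v_{a}:=v_{0}+a\chi,\qquad u_{a}(x):=\int_{R_{2}}^{|x|}v_{a},\qquad t(x):=\frac{F(|x|)-G(v_{a}(|x|))}{v_{a}(|x|)}\ \text{ for }|x|\in J,
\]
and $t(x):=0$ otherwise. Then $t$ is continuous and $\Vert t\Vert_{\infty}=O(a)$. Since $G$ increases on $(-\infty,-\kappa]$ and $v_{0}\leq v_{a}<-\kappa$ on $J$, we have $t\geq0$.

Let $P:=\nabla u_{a}$, extended by $0$ outside $\Omega$, so that $A(P)+tP=Fe_{r}$ on $\overline\Omega$. For all small $a$, the values of $P$ on $\{|x|\in J\}$ lie in one compact subset of $\mathcal{O}$. Proposition \ref{p-flex} gives $w_{a},\psi_{a}\in C^{1}(\R^{2})$, supported in $\{|x|\in J\}$, with
\[
A(\nabla(u_{a}+w_{a}))=Fe_{r}+\nabla^{\perp}\psi_{a},\qquad\Vert\nabla w_{a}\Vert_{\infty}=O(\sqrt a).
\]
Hence $u_{a}+w_{a}\in Y$ is stationary. It equals $0$ on the inner circle and $a+\int_{R_{2}}^{R_{1}}v_{0}$ on the outer one. So different values of $a$ give functions which do not agree up to rotations and constants.

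Suppose that $u_{a}+w_{a}$ is radial, with radial derivative $v$. Then $G(v)=F$ by (\ref{mean}), and $v=v_{0}$ outside $J$. For small $a$ we have $v<-\kappa$ on $J$, and so $v=z_{1}\circ F=v_{0}$ there too. This contradicts $\int v=a+\int v_{0}$. \hfill$\square$

\medskip

The loss of uniqueness at the strain $\kappa$ is not peculiar to the annulus.

\begin{proposition}
Let $\Omega\subset\R^{2}$ be any smooth bounded domain, let $u_{0}\in Y\cap C^{\infty}(\overline\Omega)$, and put $f_{0}:=-\dv A(\nabla u_{0})$. If $\Vert\nabla u_{0}\Vert_{\infty}<\kappa$, then $u_{0}$ is the only stationary point of $I_{f_{0}}$ in $Y$, up to constants. If $\Vert\nabla u_{0}\Vert_{\infty}\geq\kappa$, then $f_{0}$ is a limit in $C^{\infty}(\overline\Omega)$ of loads $f$ for which $I_{f}$ has infinitely many stationary points in $Y$, up to constants.
\end{proposition}

Proof. The first assertion follows from Lemma \ref{l-max}. For the second we may suppose that $\Vert\nabla u_{0}\Vert_{\infty}>\kappa$, after multiplying $u_{0}$ by a number arbitrarily close to $1$. Since $\nabla u_{0}$ vanishes somewhere on the connected set $\overline\Omega$, there is a nonzero $\chi\in C_{c}^{\infty}(\Omega)$ with $\chi\geq0$ and $\nabla u_{0}(\supp\chi)\subset\mathcal{O}$. For small $a>0$ put $f_{a}:=f_{0}-a\dv(\chi\nabla u_{0})$.

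Apply Proposition \ref{p-flex} to $t:=a\chi$ and a continuous extension $P$ of $\nabla u_{0}$. It gives stationary points $u_{0}+w$ of $I_{f_{a}}$, with $w=0$ near $\partial\Omega$ and $\Vert w\Vert_{\infty}$ as small as we wish. None of these $w$ is zero, because $\int(f_{a}-f_{0})u_{0}=a\int\chi|\nabla u_{0}|^{2}>0$ shows that $u_{0}$ is not stationary for $I_{f_{a}}$. So infinitely many of them are distinct. \hfill$\square$

\section{Discussion of Theorem 6 from Z\u{a}linescu's paper \cite{Zal}}

Under all the hypotheses on $f$ made in \cite{LuGao} one has $\Vert F\Vert_{\infty}<\kappa^{3}$. Theorem \ref{t-count}(ii) then shows that the uniqueness of the stationary point proved in \cite{Zal} holds without the constraint of radial symmetry.

Once the smallness of $f$ is dropped, case (iii) occurs, even for an analytic load satisfying the other hypotheses of \cite{LuGao}. Take $R_{2}=1$, $R_{1}=3$ and
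\[
F(r):=\kappa^{3}\Big(1-\tfrac{1}{225}\big(16(r-2)^{2}-1\big)^{2}\Big),\qquad f(r):=-\frac{(rF)'(r)}{r}.
\]
Then (R) holds, $\Vert F\Vert_{\infty}=\kappa^{3}$ and $Z=\{7/4,9/4\}$. On $[1,7/4)$ we have $F'>0$. On $[7/4,9/4]$ we have $F\geq\frac{224}{225}\kappa^{3}$ and $|rF'|\leq\frac{36}{225}\kappa^{3}$. So $(rF)'>0$ on $[1,9/4]$. On $[9/4,3]$ we have $(rF)''=2F'+rF''<0$, and $(rF)'(3)<0$. Hence $f$ has exactly one zero. For this load there are, up to constants, two radial stationary points, with derivatives $z_{2}\circ F$ and $v_{0}$, and a continuum of nonradial ones.

This cannot happen in the one-dimensional problem of \cite{GaoLu}, where $F'=-f$ has a single zero and so $F$ has a single maximum point. Thus dimensions one and two do differ, although not in the way claimed in \cite{LuGao} and refuted in \cite{Zal}. That claim concerned local minimizers. The stationary points constructed in Theorem \ref{t-count}(iii) are not local extrema, since $A'(\nabla u)$ is indefinite on $\{|x|\in J\}$ and Legendre's condition fails.

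Lemma \ref{l-max} is valid in every dimension, with the same proof. Proposition \ref{p-load} uses a stream function, and we have not proved its analogue in dimension three or higher.

\section{Discussion of Theorem 1.1 from Chen, Vasseur and Yu's paper \cite{CVY}}

Let $f=0$ and regard $x_{1}$ as time. Near a state $p=(z_{0},0)$ with $\kappa<z_{0}<\sqrt3\kappa$, (\ref{EL}) is a strictly hyperbolic, genuinely nonlinear system of two conservation laws, with unknown $(A_{1}(\nabla u),\partial_{2}u)$ and flux $(A_{2}(\nabla u),-\partial_{1}u)$. Our $C^{1}$ solutions are its continuous weak solutions.

For a scalar law with convex flux, continuous weak solutions dissipate no entropy \cite{Daf} and are therefore unique. Chen, Vasseur and Yu \cite[Th.~1.1]{CVY} obtained, by convex integration, distinct continuous solutions with the same initial data for a class of $2\times2$ systems. The idea of removing a two-component defect by waves of the two characteristic families, with a second-order correction, appears in their work. They assume that the self-interaction of each family is small compared with its effect on the other family, and they treat the resonant oscillations as an error. In the notation of (\ref{struct}), their hypothesis requires $|b|>1$, indeed $|b|$ large. For (\ref{EL}), $b=2\kappa^{2}/|p|^{2}-1$ lies in $(-1/3,1)$ on the whole hyperbolic range, so the resonant term dominates. Lemma \ref{l-stage} works for every $b\in(0,1)$, however small, and Proposition \ref{p-comp} shows that the conclusion of Proposition \ref{p-flex} is false where $b<0$.

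No entropy condition is imposed in this paper. On the flexible side, we do not claim that our solutions satisfy one. On the compact side, this distinguishes Proposition \ref{p-comp} from the compensated compactness theorem of DiPerna \cite{DiP}, which needs control of the entropy production. Here continuity takes its place, through Lemma \ref{l-range}.

Our construction gives no H\"older estimate for $\nabla u$. This is consistent with the theorem of Cheng, Faile and Krupa \cite[Th.~1.2]{CFK}, by which small periodic solutions that are H\"older continuous with exponent greater than $1/2$ are unique. We do not know whether every $C^{1}$ solution of $\dv A(\nabla u)=0$ with $\sqrt2\kappa<|\nabla u|<\sqrt3\kappa$ has a locally Lipschitz gradient.

\end{document}
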